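# A Short Regret Analysis of Entropy-Regularized Safe Reinforcement Learning for Stochastic Reach-Avoid Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regret bound $\tilde{\mathcal O}\big(|\mathcal X|\sqrt{|\mathcal A|T_{\max}^3K}\big)$ that Mazumdar, Wisniewski and Bujorianu state for their ER-pSRL algorithm. We derive it from three short lemmas, with the empirical Bernstein inequality as the only outside result. The statement needs a correction, because the algorithm as printed can have linear regret. Our proof covers the printed algorithm under two conditions that the original argument uses tacitly, and it covers unconditionally a version that enforces them. The bound is uniform in the risk of the baseline policy, as claimed, but its constant must depend on the safety threshold.

*Key words:* Safe reinforcement learning, constrained Markov decision processes, regret, entropy regularization.

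## 1 Introduction

In a stochastic reach-avoid problem, an agent seeks a cheap route to a goal while keeping the probability of meeting an unsafe state below a threshold $p$. When the transitions are unknown, this requirement must also be met during learning. For this task, [1] proposes an optimistic algorithm, pSRL, and an entropy-regularized variant, ER-pSRL. Its main theorem bounds the regret of ER-pSRL independently of the risk $p^s$ of the baseline policy.

***Related literature:***

*Linear programming approach:* Optimistic programs over time-indexed occupation measures are analyzed for constrained problems in [2]. Safety in every round is obtained in [3, 4, 5], whose analyses mix the optimal policy with a baseline. The closest predecessor of [1] is DOPE [5], which starts with a warm-up on the baseline. Its bound is sharpened in [6] through a law of total variance.

*The analysis in [1]:* The only earlier argument for ER-pSRL that we know is in the appendix of [1]. That appendix has twelve lemmas, several taken from other papers, and treats pSRL by solving two self-bounding inequalities. It then treats ER-pSRL by comparison with pSRL. This last step replaces the optimistic occupation measure by the true one without proof, and it drops the factor $1/(p-p^s)$ contained in the entropy weight.

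*Lower bounds:* For general constrained problems, the regret of safe learning must grow as the safety margin shrinks; see [3, 7].

***Our contributions:***

i) We give a short, self-contained proof of the regret bound. One recursion carries both the cost and the bonus from the optimistic model to the true model. No self-bounding inequality, variance argument or comparison with pSRL is needed.

ii) We show that the baseline of [1] always satisfies $p-p^s\ge p^2/4$. This is what removes $p^s$ from the bound.

iii) We show that the theorem of [1] is false if read literally: the algorithm needs a repair, and the constant must depend on $p$. Our repair keeps the objective, confidence sets, safety constraint and weights of [1].

The tools are known. The mixture comes from [3, 4, 5], the warm-up from [5] with the monotone widths of [6], the time index from [2], and the recursion with factor $1+1/T_{\max}$ from [8].

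Section 2 sets up the problem. Sections 3 and 4 describe the algorithms and state the results. Section 5 gives the counterexamples, and Section 6 concludes. The main proof is in the Appendix and does not use Section 5.

## 2 Background and Problem Formulation

The finite state set $\mathcal X$ is split into a living set $H$, an unsafe set $U$ and a terminal goal set $E$. The action set $\mathcal A$ is finite. The kernel $P$ is unknown, and the cost $c$ is known, with $|c|\le1$. Each of the $K$ episodes starts at $x_0\in H$. We write $\tau_B$ for the hitting time of a set $B$, and $\langle f,f'\rangle=\sum_{x\notin E,\,a}f(x,a)f'(x,a)$.

The *occupation measures* $\xi(x,a)$ and $\gamma(x,a)$ of a policy $\pi$ are the expected numbers of visits to $(x,a)$ before $\tau_E$ and before $\tau_{E\cup U}$, respectively. With $\kappa(x,a)=\sum_{y\in U}P(x,a,y)$, the cost and the safety function are

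$$V_\pi=\langle\xi,c\rangle,\qquad S_\pi=\mathbb P_\pi[\tau_U<\tau_E]=\langle\gamma,\kappa\rangle .$$

***The learning problem:*** Fix $p\in(0,1)$, and let $\pi^*$ minimize $V_\pi$ subject to $S_\pi\le p$. If $\pi_k$ is played in episode $k$, the regret is

$$R(K)=\sum_{k=1}^K\mathcal R_k,\qquad \mathcal R_k=V_{\pi_k}-V_{\pi^*}.$$

We work under the standing hypotheses of [1] and abbreviate $T=T_{\max}$.

**Assumption 1.** Under every policy, $\tau_E\le T$ almost surely, where $T$ is an integer. We take $T\ge2$, since otherwise $U$ cannot be visited.

**Assumption 2.** A proxy set $U'\subseteq H$, possibly all of $H$, contains every living state from which $U$ can be entered in one step. Each $x\in U'$ has a known action $a^s(x)$ with $\kappa(x,a^s(x))\le\bar h\le p/T$.

No state is visited twice in an episode, for otherwise the uniform policy could repeat a cycle $T$ times with positive probability. Hence every true occupation measure satisfies

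$$\xi(x,a)\le1,\qquad \langle\xi,1\rangle\le T. \tag{1}$$

In particular, $\mathcal R_k\le2T$.

## 3 $p$-Safe Reinforcement Learning (pSRL) Algorithm

Fix $\delta\in(0,\frac12)$ and put $L=\log(2|\mathcal X||\mathcal A|K/\delta)\ge1$. Let $N_k$ count visits before episode $k$, and let $n_k=N_k\vee1$. The estimate is $\hat P_k(x,a,y)=N_k(x,a,y)/n_k(x,a)$, except that $\hat P_1$ is an arbitrary kernel. Define

$$\epsilon_k=\sqrt{\frac{4\hat P_k(1-\hat P_k)L}{n_k}}+\frac{14L}{3n_k},\qquad \hat\epsilon_k=\sum_{y\in\mathcal X}\epsilon_k(\cdot,\cdot,y),\qquad \hat\kappa_k=\sum_{y\in U}\hat P_k(\cdot,\cdot,y).$$

The confidence set $\mathcal Q_k(x,a)$ consists of the distributions that are within $\epsilon_k(x,a,\cdot)$ of $\hat P_k(x,a,\cdot)$ in every coordinate.

The variables in [1] are a flow $h\ge0$ on $H\times\mathcal A\times\mathcal X$ and a flow $g\ge0$ on $(H\cup U)\times\mathcal A\times\mathcal X$. They describe the process before and after its first visit to $U$. Write $\mathrm{in}_f(y)=\sum_{x,a}f(x,a,y)$ and $\mathrm{out}_f(y)=\sum_{a,z}f(y,a,z)$. With $\tilde\gamma=\sum_yh(\cdot,\cdot,y)$ and $\tilde\xi=\sum_y(h+g)(\cdot,\cdot,y)$, the constraints are

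$$\mathrm{out}_h=\mathbf 1_{\{x_0\}}+\mathrm{in}_h\ \text{ on }H,\qquad \mathrm{out}_g=\mathrm{in}_g+\mathbf 1_U\,\mathrm{in}_h\ \text{ on }H\cup U, \tag{2a}$$

$$h(x,a,\cdot)\text{ and }g(x,a,\cdot)\text{ are nonnegative multiples of elements of }\mathcal Q_k(x,a), \tag{2b}$$

$$\langle\tilde\gamma,\hat\kappa_k+3\hat\epsilon_k\rangle\le p. \tag{2c}$$

If (2) is infeasible, the baseline $\pi^s$ is played. On $U'$ it chooses $a^s(x)$ with a probability $q\ge(1-p/T)/(1-\bar h)$, and its remaining choices are uniform. Put

$$p^s=S_{\pi^s},\qquad \Delta=p-p^s .$$

If (2) is feasible, pSRL minimizes $\langle\tilde\xi,c-\frac{4T}{\Delta}\hat\epsilon_k\rangle$ and plays $\pi_k(a|x)\propto\tilde\xi(x,a)$.

**Theorem 1 (Margin of the baseline policy).** *For every admissible $\bar h$ and $q$, we have $\Delta\ge p^2/4$.*

**Proof.** Under $\pi^s$, a step from $H$ enters $U$ with conditional probability at most $q\bar h+1-q\le p/T$. Since $T/2\ge1$, Bernoulli's inequality gives

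$$1-p^s\ge(1-p/T)^T\ge(1-p/2)^2=1-p+p^2/4.\qquad\square$$

## 4 Entropy-Regularized $p$-Safe RL (ER-pSRL) Algorithm

Fix $\eta\in(0,1)$. Substituting the entropy function and its weight from [1], the ER-pSRL objective is

$$F_k(\xi)=\langle\xi,c\rangle-\frac{4T}{\Delta}\big\langle\xi\,\psi(\xi),\hat\epsilon_k\big\rangle,\qquad \psi(r)=\frac{\log\frac{2T}{r+\eta}}{\log\frac{2T}{T+\eta}} .$$

The regret proof uses only two facts about the entropy:

$$\psi(r)\ge2\ \text{ for }0\le r\le1,\qquad \psi(r)\le\ell:=\psi(0)\ \text{ for }r\ge0. \tag{3}$$

Indeed, $\psi$ is decreasing, and $\psi(1)\ge2$ is equivalent to $T^2+\eta^2\ge2T$. Note also that $\ell\le4\log(2T/\eta)$.

The *printed algorithm* finds a minimizer $\tilde\xi_k$ of $F_k$ subject to (2) and plays $\pi_k(a|x)\propto\tilde\xi_k(x,a)$. Normalizing the rows of $h+g$ gives its optimistic model $Q_k$. Where the flow vanishes, the policy is arbitrary, and for the analysis we take the row of $Q_k$ from $P$.

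### Two conditions and their enforcement

Let $\xi^s$ be the occupation measure of $\pi^s$. The argument of [1] uses the following in every feasible episode.

**(C1)** The measure $\tilde\xi_k$ is the occupation measure of $\pi_k$ in the model $Q_k$. In this model, the expected number of remaining steps is at most $T$ from every state.

**(C2)** $4\langle\xi^s,\hat\epsilon_k\rangle\le\Delta$.

Condition (C1) is used there when optimistic values are bounded by $T$. Condition (C2) is used when the mixing weight in the optimism lemma is taken to lie in $[0,1]$. Neither is proved there, but both can be enforced by standard means.

For (C1), give the flows a time index $0\le t<T$. Impose (2b) on each $h_t$ and $g_t$, and replace (2a) by

$$\mathrm{out}_{h_0}=\mathbf 1_{\{x_0\}},\quad g_0=0,\quad \mathrm{out}_{h_{t+1}}=\mathrm{in}_{h_t}\text{ on }H,\quad \mathrm{out}_{g_{t+1}}=\mathrm{in}_{g_t}+\mathbf 1_U\,\mathrm{in}_{h_t}\text{ on }H\cup U$$

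for $t<T-1$. Use $h=\sum_th_t$ and $g=\sum_tg_t$ in (2c) and in $F_k$. The program remains convex.

At time $t$, obtain $\pi_k$ and $Q_k$ by normalizing $h_t$ before the first visit to $U$, and $g_t$ from that visit on. Stop the model at time $T$. By induction on $t$, the flows are then the probabilities of the corresponding transitions in the model, so (C1) holds.

For (C2), use a warm-up of length

$$K_0=\lceil100\,TG/\Delta^2\rceil,\qquad G=4|\mathcal X|^2|\mathcal A|L^2 .$$

**Algorithm 1 (Repaired ER-pSRL).** For $k=1,\dots,K$:

1. If $k\le K_0$, or if the time-indexed program is infeasible, set $\pi_k=\pi^s$.
2. Otherwise, minimize $F_k$ over the time-indexed flows and obtain $\pi_k$ as above.
3. Run $\pi_k$ until $E$ is reached, and update the counts.

**Theorem 2 (Algorithm 1 is $p$-safe).** *With probability at least $1-2\delta$, we have $S_{\pi_k}\le p$ for all $k\le K$.*

**Theorem 3 (Regret bound of ER-pSRL).** *With probability at least $1-3\delta$, Algorithm 1 satisfies*

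$$R(K)\le\frac{\ell}{\Delta}\Big(100\,L\,|\mathcal X|\sqrt{|\mathcal A|T^3K}+4000\,L^3|\mathcal X|^3|\mathcal A|T^3\Big). \tag{4}$$

*For the printed algorithm, outside an event of probability at most $3\delta$, (4) holds on every run whose feasible episodes satisfy (C1) and (C2). Since $1/\Delta\le4/p^2$, for each fixed $p$ this gives*

$$R(K)=\tilde{\mathcal O}\Big(|\mathcal X|\sqrt{|\mathcal A|T_{\max}^3K}\Big)\quad\text{uniformly in }p^s .$$

As in [1], $\tilde{\mathcal O}$ omits logarithmic factors and additive terms that depend on $K$ only through logarithms.

**Remark.** With $\psi\equiv\ell=1$, the same proof gives (4) for the corresponding versions of pSRL, provided $V_{\pi^s}-V_{\pi^*}\le T$. This inequality is also used in [1], and it holds when the costs have one sign.

## 5 Counterexamples

In both examples $T=2$, $U'=H$, $\bar h=0$ and $q=1$, and the baseline always plays action 1. Thus $\Delta=p$.

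**Proposition 4 (A repair is needed).** *Fix $\delta$, $p=\frac12$ and $\eta=\frac1{10}$. There are instances with three states and $\lceil(\log K)^3\rceil$ actions on which the printed algorithm has $R(K)\ge K/4$ with probability tending to one as $K\to\infty$.*

The reason is that (2) allows $g$ to circulate at a state, and to collect its reward, without ever arriving from $x_0$.

**Proof.** Let $H=\{x_0,y\}$, $U=\emptyset$ and $E=\{z\}$. At $x_0$, action 2 costs $1$ and leads to $y$, while every other action costs $\frac12$ and leads to $z$. At $y$, every action costs $-1$ and leads to $z$. Then $\mathcal R_k=\frac12(1-\pi_k(2|x_0))$.

Episode 1 is infeasible, and $\hat\epsilon_k=14L/n_k$ for $k\ge2$. Only action 1 is played before the first feasible episode. Hence (2c) forces $\hat\epsilon_k(x_0,1)\le\frac16$ from that episode on.

Call an episode *fresh* if no action has been played twice at $y$ before it. In a fresh feasible episode, each $\mathcal Q_k(y,a)$ is the whole simplex, so self-loops of $g$ at $y$ may be added freely. Such a loop lowers $F_k$ when $\tilde\xi(y,a)=0$, so $\tilde\xi_k(y,a)>0$. Since $F_k$ is strictly convex and the program is symmetric in the actions at $y$, the policy $\pi_k(\cdot|y)$ is uniform.

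Suppose also that $N_k(x_0,2)\ge n_0:=\lceil450\,\ell L\rceil$. We claim that $\tilde\xi_k(x_0,2)=0$.

The total flow into $z$ is 1, and at least $\frac{17}{18}$ of the flow through $(x_0,1)$ enters $z$. Thus $\tilde\xi_k(x_0,1)\le\frac{18}{17}$. The derivative of $r\psi(r)$ is nonnegative on $[0,\frac{18}{17}]$ and is at most $\ell$ everywhere. Therefore, at $\tilde\xi_k$,

$$\frac{\partial F_k}{\partial\xi(x_0,1)}\le\frac12<1-\frac{16\ell\cdot14L}{n_0}\le\frac{\partial F_k}{\partial\xi(x_0,2)} . \tag{5}$$

If $h$ or $g$ uses $(x_0,2)$, delete a small amount $t$ of that flow, together with its continuation from $y$ to $x_0$ or $z$. Let $t'\le t$ be the deleted amount that reached $z$. In the same flow, send $t'$ from $x_0$ to $z$ by action 1. Finally, restore $\tilde\xi_k(y,\cdot)$ with self-loops of $g$.

This preserves (2a) and (2b). If $h$ was changed, the left side of (2c) loses at least $3\cdot14L\cdot t/2$ at $y$ and gains at most $t/2$ at $x_0$. So the new point is feasible, and by (5) it has a smaller objective. This contradiction proves the claim.

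Action 2 is therefore played at $x_0$ at most $n_0$ times in fresh episodes. Since the choices at $y$ are uniform, all episodes are fresh with probability at least $1-n_0^2/|\mathcal A|$. Also, $\mathbb E\sum_{k\text{ fresh}}\pi_k(2|x_0)\le n_0$. By Markov's inequality, $R(K)\ge K/4$ with probability at least $1-n_0^2/|\mathcal A|-2n_0/K$. This tends to one because $n_0=\mathcal O(\log K)$. $\square$

**Proposition 5 (The constant must depend on $p$).** *For $p\le\frac12$ and $K\ge4$, there is an instance with four states and two actions on which Algorithm 1 has $R(K)\ge\frac12\min\{K,\sqrt K/\Delta\}$. If $p<K^{-1/2}$, the printed algorithm has $R(K)=K$ on this instance. Each statement holds with probability at least $1-2\delta$.*

**Proof.** Let $H=\{x_0\}$, $U=\{u\}$ and $E=\{z_1,z_2\}$. From $x_0$, the next state $(z_1,z_2,u)$ has law $(\frac12,\frac12,0)$ under action 1 and $(\frac12,\frac12-p,p)$ under action 2. State $u$ leads to $z_1$. Let $c(x_0,1)=1$, and let all other costs vanish. Then $\mathcal R_k$ is the probability of playing action 1 at $x_0$.

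Work on the event of Lemma 6(i) below. Either $\epsilon_k(x_0,a,z_1)\ge\frac14$ or $\hat P_k(x_0,a,z_1)\in[\frac14,\frac34]$. In both cases $\hat\epsilon_k(x_0,a)\ge\frac12K^{-1/2}$, so $\hat\kappa_k+3\hat\epsilon_k\ge\kappa+K^{-1/2}$ at $x_0$.

By (2c), Algorithm 1 plays action 2 with probability at most $p/(p+K^{-1/2})$. Hence $R(K)\ge K/(1+p\sqrt K)$. If $p<K^{-1/2}$, then (2) is never feasible, because $\sum_a\tilde\gamma(x_0,a)\ge1$. $\square$

## 6 Conclusion and Future Works

Once (C1) and (C2) hold, the regret bound of [1] follows from one mixture, one recursion and one harmonic sum. The entropy enters only through (3), and the independence of $p^s$ comes from the construction of the baseline. We have not proved that the warm-up remains necessary after the time index is introduced. It would also be useful to replace Assumption 1 by a bound on the expected hitting time, which would allow cycles.

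## Appendix

Let $\xi_k$ be the true occupation measure of $\pi_k$, and put

$$w_k=|\mathcal X|L/n_k,\qquad v_k=\langle\xi_k,w_k\rangle .$$

By the Cauchy–Schwarz inequality and (1), for every true occupation measure $\xi$,

$$\hat\epsilon_k\le2\sqrt{w_k}+5w_k\le7|\mathcal X|L,\qquad \langle\xi,\hat\epsilon_k\rangle\le2\sqrt{T\langle\xi,w_k\rangle}+5\langle\xi,w_k\rangle. \tag{6}$$

**Lemma 6 (Good event).**

*(i) With probability at least $1-2\delta$, we have $|P-\hat P_k|\le\epsilon_k$ for all $k\le K$.*

*(ii) With probability at least $1-\delta$, we have $\sum_{k\le K}v_k\le G$.*

**Proof.** (i) Let $\hat m$ be the average of $n\ge2$ independent Bernoulli variables with mean $m$, and let $\lambda>0$. The empirical Bernstein inequality [9, Theorem 4], applied to both tails, states that with probability at least $1-4e^{-\lambda}$,

$$|m-\hat m|\le\sqrt{\frac{2\hat m(1-\hat m)\lambda}{n-1}}+\frac{7\lambda}{3(n-1)} .$$

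Draw the successors of each pair $(x,a)$ in advance, and take $\lambda=2L-1$. For sample sizes $n\ge2L$ we have $\lambda/(n-1)\le2L/n$, which gives the radius $\epsilon_k$. For smaller sizes, $\epsilon_k\ge1$ and there is nothing to prove. A union bound over $(x,a,y)$ and $n\le K$ gives failure probability at most $4e^{1-2L}|\mathcal X|^2|\mathcal A|K\le e\delta^2\le2\delta$.

(ii) We use the usual Chernoff argument. Let $Z_k$ be the sum of $1/n_k$ along episode $k$. Its mean given the past is $u_k=v_k/(|\mathcal X|L)$. Since no state repeats within an episode,

$$Z_k\le|\mathcal X|,\qquad \sum_kZ_k\le|\mathcal X||\mathcal A|\Big(1+\sum_{j=1}^{K-1}\frac1j\Big)\le|\mathcal X||\mathcal A|(2+\log K).$$

As $e^{-r}\le1-r/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\big(\sum_k(u_k/2-Z_k)/|\mathcal X|\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_ku_k\le2\sum_kZ_k+2|\mathcal X|\log(1/\delta)\le4|\mathcal X||\mathcal A|L.\qquad\square$$

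From now on we work on event (i). On it, the rows of $P$ and $Q_k$ lie in the confidence sets, $|Q_k-P|\le2\epsilon_k$, and $|\hat\kappa_k-\kappa|\le\hat\epsilon_k$.

**Lemma 7 (Optimism).** *Under (C2), the program is feasible and $F_k(\tilde\xi_k)\le V_{\pi^*}$.*

**Proof.** Mix the true flows of $\pi^s$ and $\pi^*$ with weights $\mu$ and $1-\mu$. The mixture satisfies (2a) and (2b), with or without the time index. Call its occupation measure $\xi^\mu$. By (C2) and the intermediate value theorem, some $\mu\in[0,1]$ satisfies

$$4\langle\xi^\mu,\hat\epsilon_k\rangle=\mu\Delta .$$

For this $\mu$, the left side of (2c) is at most $(p-\mu\Delta)+4\langle\xi^\mu,\hat\epsilon_k\rangle=p$, so the mixture is feasible. By (1) and (3),

$$F_k(\xi^\mu)\le V_{\pi^*}+2T\mu-\frac{8T}{\Delta}\langle\xi^\mu,\hat\epsilon_k\rangle=V_{\pi^*}.\qquad\square$$

**Lemma 8 (Change of model).** *Under (C1),*

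$$\langle\xi_k-\tilde\xi_k,c\rangle\le2T\langle\xi_k,\hat\epsilon_k\rangle,\qquad \langle\tilde\xi_k,\hat\epsilon_k\rangle\le e\big(\langle\xi_k,\hat\epsilon_k\rangle+91|\mathcal X|LT^2v_k\big).$$

**Proof.** Put $b=1/(2T+1)$ and $m=5TL/n_k$. The AM–GM inequality gives $\epsilon_k\le b\hat P_k+(1/b+5)L/n_k\le b\hat P_k+m$. Hence $Q_k\le(1+b)\hat P_k+m$ and $(1-b)\hat P_k\le P+m$. Eliminating $\hat P_k$ yields

$$Q_k\le(1+1/T)P+13TL/n_k. \tag{7}$$

Given a function $f(x,a)$, let $W$ be the expected remaining sum of $f$ under $\pi_k$ in the model $Q_k$. It is a function of the current state and vanishes once the episode has ended. For Algorithm 1, it also depends on the time and on whether $U$ has been visited.

Suppose that $Q_kW\le\rho PW+d$ for a number $\rho\ge1$ and a function $d(x,a)$. Then

$$W=\mathbb E_{a\sim\pi_k}[f+Q_kW]\le\mathbb E_{a\sim\pi_k}[f+d+\rho PW].$$

Iterating along the true process, which ends within $T$ steps, gives

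$$\langle\tilde\xi_k,f\rangle=W(x_0)\le\mathbb E_{\pi_k}\sum_{t<\tau_E}\rho^t(f+d)(X_t,A_t).$$

For $f=-c$, we have $|W|\le T$. Taking $\rho=1$ and $d=2T\hat\epsilon_k$ proves the first claim.

For $f=\hat\epsilon_k$, we have $0\le W\le7|\mathcal X|LT$ by (6). By (7), we may take $\rho=1+1/T$ and $d=91|\mathcal X|LT^2w_k$. Since $\rho^t\le e$, the second claim follows. $\square$

***Proof of Theorem 3:*** Work on both events of Lemma 6, which hold together with probability at least $1-3\delta$.

First consider the warm-up of Algorithm 1. Its regret is at most

$$2T\min\{K,K_0\}\le2T\sqrt{KK_0}\le21\sqrt{T^3GK}/\Delta .$$

Since $w_k$ is nonincreasing in $k$, every $k$ with $K_0<k\le K$ satisfies

$$\langle\xi^s,w_k\rangle\le\frac1{K_0}\sum_{j\le K_0}v_j\le\frac{\Delta^2}{100T}.$$

By (6), $\langle\xi^s,\hat\epsilon_k\rangle\le\Delta/5+\Delta/40<\Delta/4$. Thus (C2) holds after the warm-up.

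Now consider any remaining episode of either algorithm, and put $\theta_k=\langle\xi_k,\hat\epsilon_k\rangle$. If the program is feasible, then

$$\begin{aligned}
\mathcal R_k&\overset{(a)}{\le}\langle\xi_k,c\rangle-F_k(\tilde\xi_k)
\overset{(b)}{\le}\langle\xi_k-\tilde\xi_k,c\rangle+\frac{4T\ell}{\Delta}\langle\tilde\xi_k,\hat\epsilon_k\rangle\\
&\overset{(c)}{\le}\frac{T\ell}{\Delta}\big(13\,\theta_k+990|\mathcal X|LT^2v_k\big)
\overset{(d)}{\le}\frac{T\ell}{\Delta}\big(26\sqrt{Tv_k}+1000|\mathcal X|LT^2v_k\big).
\end{aligned}$$

Here $(a)$ is Lemma 7, $(b)$ follows from (3), $(c)$ from Lemma 8, and $(d)$ from (6) and $|\mathcal X|LT^2\ge8$.

If the program is infeasible, then $\pi_k=\pi^s$ and, by Lemma 7, (C2) fails. Thus $\mathcal R_k\le2T\le8T\theta_k/\Delta$, and the same bound holds.

Summing, with $\sum_kv_k\le G$ and $\sum_k\sqrt{v_k}\le\sqrt{GK}$, gives

$$R(K)\le\frac{\ell}{\Delta}\Big(47\sqrt{T^3GK}+1000|\mathcal X|LT^3G\Big).$$

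Substituting $G=4|\mathcal X|^2|\mathcal A|L^2$ proves (4). The last assertion follows from Theorem 1. $\square$

***Proof of Theorem 2:*** Baseline episodes are safe by Theorem 1. In any other episode, let $\sigma_t(x)\in[0,1]$ be the true probability of reaching $U$ by time $T$, starting from $x\in H$ at time $t$ with $U$ not yet visited. Then $\sigma_T=0$, and on event (i),

$$\sigma_t=\mathbb E_{a\sim\pi_k}\Big[\kappa+\sum_{y\in H}P(\cdot,a,y)\sigma_{t+1}(y)\Big]\le\mathbb E_{a\sim\pi_k}\Big[\hat\kappa_k+3\hat\epsilon_k+\sum_{y\in H}Q_k(\cdot,a,y)\sigma_{t+1}(y)\Big].$$

Iterating along the model $Q_k$ and using (2c) gives $S_{\pi_k}=\sigma_0(x_0)\le\langle\tilde\gamma,\hat\kappa_k+3\hat\epsilon_k\rangle\le p$. $\square$
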